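# Cost allocation on a fixed highway with grouped users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gómez-Rodríguez, Davila-Pena and Casas-Méndez characterized the Owen value of generalized highway problems with a priori unions by Pareto optimality, two equal treatment properties, and an independence property that compares different highways with different users. We determine what these properties imply when the highway, its costs, the users and the unions are all fixed. Independence then only says that a user's payment does not change when someone else adds one section outside her route. For at least three users, at least three sections, and a number of unions other than two, we find all solutions. They are Owen values of shadow section costs, plus personal fees spread by inclusion–exclusion, with parameters that depend on traffic only through the set of sections used by everybody. None of the three assumptions can be dropped. When no section is used by everybody, a normalization for isolated pairs of users singles out the Owen value, and the original characterization follows as a corollary. For a variable set of users, we also show that the original characterization survives a restriction of the available routes exactly when these are closed under nonempty intersections.

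## 1. Introduction

This paper studies how the fixed cost of one given highway should be divided among users who are organized in groups. Its aim is to find out how much of the axiomatic case for the Owen value remains when only the trips of the users can change.

The cooperative analysis of such problems goes back to the airport games of Littlechild and Owen (1973). Vázquez-Brage et al. (1997) added airlines to that model as a priori unions in the sense of Owen (1977). Highway games were studied by Kuipers et al. (2013), and Dong et al. (2012) characterized average cost tolls through additivity or immunity to rerouting. Sudhölter and Zarzuelo (2017) introduced generalized highway problems and characterized the Shapley value by means of individual independence of outside changes. More recent work mostly concerns a different question, the division of collected tolls among sections (Wu et al., 2024; Soto-Rodríguez et al., 2025; Shan and Chu, 2026).

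The closest work is Gómez-Rodríguez et al. (2024). Their Theorem 3.1 states that the Owen value is the only solution for generalized highway problems with a priori unions that satisfies Pareto optimality, equal treatment of agents, equal treatment of unions, and individual independence of outside changes. Like the characterizations of Young (1985) and Khmelnitskaya and Yanovskaya (2007) for general games, it does not assume additivity. Its proof repeatedly deletes sections and users. The toll on an existing road is thus justified by the tolls on other roads, with other total costs.

Two lines of research on general games are related to our question. Neyman (1989) showed that Shapley's axioms suffice on the additive group generated by one game and its subgames. Casajus and Huettner (2014) let payoffs depend on the worth of the grand coalition as well as on marginal contributions. Under a monotonicity requirement, and except for two players, they obtained mixtures of the Shapley value and equal division. Abe and Nakada (2023) study egalitarian versions of the Owen value. These results concern infinite classes of games, whereas our main domain is finite and no cost varies in it.

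Our first contribution is a complete solution of the four properties for fixed sections, costs, users and unions (Theorem 3.1). We assume at least three users, at least three sections, and a number of unions other than two. The Owen formula is still forced, up to a choice of shadow costs and of two kinds of personal fees. Which fees are possible depends on whether none, one, or several unions have more than one member. On traffic patterns in which no section is used by everybody, one normalization then characterizes the Owen value (Theorem 3.2). Each property in this characterization follows directly from the original four, and we recover the theorem of Gómez-Rodríguez et al. (2024) as Corollary 3.1.

Our second contribution concerns highways on which only some routes can be driven, while the set of users may vary. We give necessary and sufficient conditions on the routes for the Owen value to be characterized, both when sections may be deleted and when they may not (Theorem 3.3). In the latter case we add individual rationality, and we assume positive costs and routes that distinguish the sections.

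Section 2 presents the model. Section 3 contains the results and their proofs. Section 4 applies them to the Spanish AP-9 highway, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Generalized highway problems with a priori unions

**Definition 2.1** (Sudhölter and Zarzuelo, 2017; Gómez-Rodríguez et al., 2024). A *generalized highway problem with a coalitional structure* is a pair $(\Gamma,P)$ with $\Gamma=(N,K,C,T)$. Here $N$ and $K$ are finite nonempty sets of agents and sections, $C\colon K\to\mathbb R_+$ gives the section costs, and the nonempty set $T(i)\subseteq K$ is the *route* of agent $i$. Every section lies on some route, and $P=\{P_1,\dots,P_A\}$ is a partition of $N$ into unions. The class of all such problems is $\mathcal{HE}^*$.

The restriction $(\Gamma|_S,P|_S)$ to a nonempty $S\subseteq K$ keeps the sections in $S$ and the agents who use one of them. Routes are intersected with $S$, and unions with the remaining agents.

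We write $T(B)=\bigcup_{i\in B}T(i)$. For a vector $z$ we write $z(B)=\sum_{b\in B}z_b$, and for an allocation $\sigma$ we write $\sigma_B=\sum_{i\in B}\sigma_i$. A union is *nontrivial* if it has at least two members. For $\emptyset\ne S\subseteq K$, let
$$N_S=\{i\in N\mid S\subseteq T(i)\},\qquad N_S^a=N_S\cap P_a,\qquad \mathscr A_S=\{a\mid N_S^a\neq\emptyset\},$$
with $N_t$, $N_t^a$ and $\mathscr A_t$ for $S=\{t\}$. Given *shadow costs* $w\in\mathbb R^K$, put
$$\Psi^w_i=\sum_{t\in T(i)}\frac{w_t}{|\mathscr A_t|\,|N_t^a|}\qquad(i\in P_a).$$
By Proposition 3.1 of Gómez-Rodríguez et al. (2024), $\Psi=\Psi^C$ is the Owen value of the cost game $c(B)=C(T(B))$.

**Definition 2.2.** A solution $\sigma$ on a class of problems assigns a vector in $\mathbb R^N$ to each problem. We consider the following properties.

- **Pareto optimality** (PO): $\sigma_N=C(K)$.
- **Equal treatment property for agents** (ETPA): $\sigma_i=\sigma_j$ if $i$ and $j$ have the same union and the same route.
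- **Equal treatment property for unions** (ETPU): $\sigma_{P_a}=\sigma_{P_b}$ if $T(P_a)=T(P_b)$.
- **Individual independence of outside changes** (IIOC): agent $i$ pays the same in two problems of the class whose restrictions to her route coincide.

**Theorem 2.1** (Gómez-Rodríguez et al., 2024). *A solution on $\mathcal{HE}^*$ satisfies (PO), (ETPA), (ETPU) and (IIOC) if and only if it is the Owen value.*

### 2.2. Traffic profiles on a fixed highway

Fix $N$, $K$, $C$ and $P$. A *profile* is a map $T\colon N\to2^K$, or equivalently a list $(N_t)_{t\in K}$ of subsets of $N$. Agent $i$ is *active* if $T(i)\neq\emptyset$. Let $I(T)$ be the set of active agents, and let $F(T)=\{t\mid N_t=N\}$ be the set of sections used by everybody.

A profile is *feasible* if $I(T)=N$ and $T(N)=K$, that is, if it defines a problem. It is *regular* if it is feasible or has an unused section. Thus every profile in which all agents are active is regular. For $F\subseteq K$, let $\Omega_F$ and $\overline\Omega_F$ be the sets of feasible and of regular profiles with $F(T)=F$. Infeasible profiles serve only as a tool in the proofs.

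The *view* of agent $i$ consists of $T(i)$ and $(N_t)_{t\in T(i)}$. We use three further pieces of notation.

- $T|_S$ is the profile with routes $T(i)\cap S$.
- $[t,B]$ is the profile with $N_t=B$ and all other sections unused.
- If $T$ and $T'$ use disjoint sets of sections, $T+T'$ is the profile with routes $T(i)\cup T'(i)$.

The next lemma is the induction used by Gómez-Rodríguez et al. (2024) to prove Theorem 2.1.

**Lemma 2.1.** *Let $\mathcal D$ be a set of profiles such that $T|_{T(i)}\in\mathcal D$ for all $T\in\mathcal D$ and $i\in I(T)$. Suppose that $\rho\colon\mathcal D\to\mathbb R^N$ satisfies:*

*(a) $\rho_i(T)$ depends only on the view of $i$, and is $0$ if $i$ is inactive;*

*(b) $\rho_N(T)=0$;*

*(c) $\rho_i(T)=\rho_j(T)$ if $i$ and $j$ have the same union and the same route;*

*(d) $\rho_{P_a}(T)=\rho_{P_b}(T)$ if $T(P_a)=T(P_b)$.*

*Then $\rho=0$.*

*Proof.* We use induction on $|T(N)|$, the case $T(N)=\emptyset$ being part of (a). If $T(i)\ne T(N)$, then $\rho_i(T)=0$, either because $i$ is inactive or by (a) and the induction hypothesis for $T|_{T(i)}$. So unions with $T(P_a)\neq T(N)$ have total zero. By (b) and (d), so do the other unions. In each union, the agents with route $T(N)$ therefore have total zero, and (c) finishes the proof. ∎

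The lemma does not apply to $\Omega_F$, because proper restrictions of feasible profiles are infeasible. A solution can be extended to $\overline\Omega_F$, but neither cost recovery nor equal treatment of unions is inherited by the extension. Our task is to determine exactly how they can fail.

## 3. Main results

In Sections 3.1–3.3 the data $N,K,C,P$ are fixed and, unless stated otherwise,
$$|N|\ge3,\qquad |K|\ge3,\qquad A\ne2.\tag{1}$$

### 3.1. Personal fees

We first introduce two ways of spreading a unit fee, attached to agent $j$, among agents whose routes meet hers.

**Definition 3.1.** For a profile $T$, $j\in N$ and $i\in P_a$, let
$$X^j_i(T)=\sum_{\emptyset\ne S\subseteq T(i)\cap T(j)}\frac{(-1)^{|S|+1}}{|N_S^a|}\ \text{ if } j\in P_a,\qquad X_i^j(T)=0\ \text{ otherwise},$$
$$Y^j_i(T)=\sum_{\emptyset\ne S\subseteq T(i)\cap T(j)}\frac{(-1)^{|S|+1}}{|\mathscr A_S|\,|N_S^a|}.$$
Let $J$ be the set of agents $j$ such that every union not containing $j$ is a singleton.

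The fee $X^j$ stays inside the union of $j$, while $Y^j$ is also spread across unions. Note that $J=N$ if no union is nontrivial, $J=P_a$ if $P_a$ is the only nontrivial union, and $J=\emptyset$ otherwise.

**Proposition 3.1.** *On the set of all profiles, $\Psi^w$, $X^j$ and $Y^j$ satisfy (a) and (c). Moreover:*

1. *$\Psi^w_N(T)=w(T(N))$, and $\Psi^w$ satisfies (d).*
2. *$X^j_{P_a}(T)$ is $1$ if $j\in P_a\cap I(T)$, and $0$ otherwise.*
3. *$Y^j_N(T)$ is $1$ if $j\in I(T)$, and $0$ otherwise. If $j\in J$, then $Y^j$ satisfies (d).*

*Proof.* Properties (a) and (c) can be read off the formulas. Item 1 follows from $\Psi^w_{P_a}=\sum_{t\in T(P_a)}w_t/|\mathscr A_t|$.

A nonempty $S\subseteq T(j)$ is contained in $T(i)\cap T(j)$ for exactly $|N_S^a|$ agents $i\in P_a$. Hence
$$X^j_{P_a}=\sum_{\emptyset\ne S\subseteq T(j)}(-1)^{|S|+1}\quad(j\in P_a),\qquad Y^j_{P_a}=\sum_{\substack{\emptyset\ne S\subseteq T(j)\\ a\in\mathscr A_S}}\frac{(-1)^{|S|+1}}{|\mathscr A_S|}.$$
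The first sum equals $1$ if $T(j)\neq\emptyset$, and adding the second over $a$ gives the first.

Finally, let $j\in J$ and $\emptyset\ne S\subseteq T(j)$. Each $P_a$ is a singleton or contains $j$, so $a\in\mathscr A_S$ if and only if $S\subseteq T(P_a)$. Thus $Y^j_{P_a}$ depends on $a$ only through $T(P_a)$. ∎

### 3.2. Characterization of all solutions for a fixed set of users

We keep only the following special case of (IIOC).

**Definition 3.2.** A solution satisfies **independence of outside traffic** (IOT) if $\sigma_i(T')=\sigma_i(T)$ whenever $T$ is feasible and $T'$ arises from $T$ by adding one section $t\notin T(i)$ to the route of one agent $j\ne i$.

Such a change leaves $F(T)$ unaltered. A solution on all feasible profiles therefore satisfies (PO), (ETPA), (ETPU) and (IOT) if and only if its restriction to each $\Omega_F$ does. In the next three lemmas, $\sigma$ is a solution on $\Omega_F$ with these four properties.

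**Lemma 3.1.** *The solution $\sigma$ extends to a map on $\overline\Omega_F$ that satisfies (a), (c) and*

*(d′) $\sigma_{P_a}(T)=\sigma_{P_b}(T)$ if $T(P_a)=T(P_b)$ and all members of $P_a\cup P_b$ are active.*

*Proof.* For $T\in\overline\Omega_F$ and $i\in I(T)$, obtain $T^i$ from $T$ by setting $N_t=N\setminus\{i\}$ for all $t\notin T(i)$. This profile is determined by the view of $i$, and it lies in $\Omega_F$. Indeed, this is clear if $T(i)\ne K$, and otherwise $T^i=T$ is feasible by regularity.

If $T$ is feasible, repeated use of (IOT) gives $\sigma_i(T)=\sigma_i(T^i)$. We take this equation as the definition for all regular $T$ and active $i$, and we let inactive agents pay $0$. Then (a) holds.

Let $Q$ be either a pair of active agents as in (c) or the set $P_a\cup P_b$ in (d′), with $a\ne b$. By (1), $Q\ne N$. If $T(Q)=K$, then $T$ is feasible. Otherwise, setting $N_t=N\setminus Q$ for all $t\notin T(Q)$ gives a profile in $\Omega_F$ without changing the view of any member of $Q$. So (c) and (d′) follow from (ETPA) and (ETPU). ∎

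From now on $\sigma$ denotes this extension. We show that its revenue is a sum of charges for sections and charges for agents.

**Lemma 3.2.** *There are $w\in\mathbb R^K$ and $\beta\in\mathbb R^N$, with $\beta=0$ if $F\neq\emptyset$, such that*
$$\sigma_N(T)=w(T(N))+\beta(I(T))\qquad\text{for all }T\in\overline\Omega_F.$$

*Proof.* *Step 1: definition of $w$.* Fix $v\in K\setminus F$ and put $L=K\setminus(F\cup\{v\})$. Let $\mathcal C_v$ be the set of $T\in\overline\Omega_F$ in which everybody is active and $v$ is the only unused section. For $T\in\mathcal C_v$ and any $j\in N$, the profile $T+[v,\{j\}]$ is feasible, and only the view of $j$ differs from that in $T$. By (PO),
$$m(T):=C(K)-\sigma_N(T)=\sigma_j(T+[v,\{j\}])-\sigma_j(T).\tag{2}$$
We claim that $m$ is constant on $\mathcal C_v$.

The right-hand side of (2) depends only on the view of $j$ in $T$, and $j$ is arbitrary. Suppose that two members of $\mathcal C_v$ differ only in one set $N_u$, $u\in L$, and that one version of this set contains the other. Choosing $j$ outside the larger version shows that they have the same value of $m$. By enlarging the sets one at a time, we may thus restrict attention to profiles with $N_u=N\setminus\{i_u\}$ for all $u\in L$.

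Call the tuple $(i_u)_{u\in L}$ *admissible* if its profile is in $\mathcal C_v$. If $F\neq\emptyset$, all tuples are admissible. If $F=\emptyset$, then $|L|\geq2$ and exactly the nonconstant tuples are admissible.

Suppose that two admissible tuples differ only at $u$, with entries $i$ and $i'$. Then both $i$ and $i'$ use a section other than $u$. Since $|N|\ge3$, setting $N_u=N\setminus\{i,i'\}$ gives a member of $\mathcal C_v$. Comparing both profiles with this one shows that they have the same value of $m$.

Any two admissible tuples are linked by such changes. This is clear for $F\ne\emptyset$. For $F=\emptyset$, fix two coordinates. With at most one change we can make their entries distinct, and while they are distinct the other entries can be changed freely. A pair $(p,q)$ of distinct entries is turned into another such pair $(p',q')$ by way of $(p',q)$. If $p'=q$, we first replace $q$ by a third agent. This proves the claim.

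Let $w_v$ be the constant value of $m$. If $F\ne\emptyset$, choose the coordinates of $w$ in $F$ so that $w(K)=C(K)$.

*Step 2: adding an exclusive section.* Let $v$ be unused in $T$, let $j\in I(T)$, and suppose that $T$ and $T+[v,\{j\}]$ are in $\overline\Omega_F$. Then
$$\sigma_N(T+[v,\{j\}])-\sigma_N(T)=w_v.\tag{3}$$
To see this, obtain $T'$ from $T$ by setting $N_t=N\setminus\{j\}$ for all $t\notin T(j)\cup\{v\}$. If there is such a $t$, everybody is active in $T'$. If there is none, $T+[v,\{j\}]$ is feasible by regularity, and again everybody is active in $T'=T$. So $T'\in\mathcal C_v$, and $j$ has the same view in $T$ and $T'$. Only the payment of $j$ changes on the left of (3), so (2) gives (3).

If everybody is active in $T$, we can add the unused sections one at a time. By (3) and (PO),
$$\sigma_N(T)=C(K)-w(K\setminus T(N)).\tag{4}$$
This proves the lemma for $F\ne\emptyset$.

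*Step 3: definition of $\beta$.* Let $F=\emptyset$. Put $e(T)=\sigma_N(T)-w(T(N))$ and $\gamma(N)=C(K)-w(K)$. By (4), $e(T)=\gamma(N)$ whenever $I(T)=N$. By (a), $e(T+T')=e(T)+e(T')$ whenever the three profiles are in $\overline\Omega_\emptyset$ and $I(T)\cap I(T')=\emptyset$.

Suppose that $I=I(T)$ is nonempty and different from $N$. Then $T$ has an unused section, and for every such section $v$,
$$e(T)=\gamma(N)-e([v,N\setminus I]).$$
Taking $T=[t,I]$ and using $|K|\geq3$, we see that $e([v,N\setminus I])$ does not depend on $v$. So $e(T)$ is a number $\gamma(I)$ that depends only on $I$.

For disjoint nonempty $I$ and $I'$, the profile $[t,I]+[v,I']$ gives $\gamma(I\cup I')=\gamma(I)+\gamma(I')$. It remains to put $\beta_i=\gamma(\{i\})$. ∎

For $F=\emptyset$, define
$$\rho=\sigma-\Psi^w-\sum_{j\in N}\beta_jX^j\quad\text{on }\overline\Omega_\emptyset.$$
By Proposition 3.1 and the two lemmas, $\rho$ satisfies (a), (b) and (c). Moreover,
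$$\rho_{P_a}(T)-\rho_{P_b}(T)=\beta(P_b)-\beta(P_a)\quad\text{if }T(P_a)=T(P_b)\text{ and }P_a\cup P_b\subseteq I(T).\tag{5}$$
The last lemma describes this difference when some members are inactive.

**Lemma 3.3.** *Let $F=\emptyset$, let $P_a$ be nontrivial, and let $b\ne a$.*

1. *If $P_b$ is nontrivial, then $\beta(P_a)=\beta(P_b)$, and $\rho_{P_a}(T)=\rho_{P_b}(T)$ whenever $T(P_a)=T(P_b)$.*
2. *If $P_b=\{j\}$, there are numbers $(\delta_{ij})_{i\in P_a}$ with sum $\beta_j-\beta(P_a)$ such that*
$$\rho_{P_a}(T)-\rho_j(T)=\sum_{i\in P_a\cap I(T)}\delta_{ij}\qquad\text{whenever }T(P_a)=T(j).$$

*Proof.* Suppose that $T$ and $T+[v,B]$ are in $\overline\Omega_\emptyset$ and that $|B\cap I(T)|\le1$. Then
$$\rho(T+[v,B])=\rho(T)+\rho([v,B]).\tag{6}$$
For agents outside $B\cap I(T)$ this follows from (a). For the remaining agent, if any, it then follows from (b).

Put $Q=P_a\cup P_b$, which differs from $N$ by (1), and let $D=\rho_{P_a}-\rho_{P_b}$. Call $T\in\overline\Omega_\emptyset$ *balanced* if $T(P_a)=T(P_b)\ne\emptyset$. We claim that, for balanced $T$, the value $D(T)$ is a number $d(I)$ that depends only on $I=I(T)\cap Q$. For $I=Q$ this is (5), with $d(Q)=\beta(P_b)-\beta(P_a)$.

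Let $I\ne Q$. Then $T$ has an unused section $v$. Let $B$ be the set $Q\setminus I$, enlarged by one fixed member of $P_a$ or of $P_b$ if it misses that union. Let $B^+=B\cup(N\setminus I(T))$. Both $B$ and $B^+$ meet both unions and contain at most one active agent. Since $|I|\geq2$, neither is $N$. For $t\neq v$, the profiles
$$T+[v,B^+],\qquad [t,I(T)]+[v,B^+],\qquad [t,I(T)]+[v,B]$$
are regular: in the first two everybody is active, and the third has an unused section. They are balanced, and all of $Q$ is active in them. By (5) and (6),
$$D(T)=d(Q)-D([v,B^+])=D([t,I(T)])=d(Q)-D([v,B]).$$
The last equality holds for all distinct $t,v\in K$. Since $|K|\ge3$, the value $D([v,B])$ does not depend on $v$. As $B$ is determined by $I$, the claim follows.

Now let $I\subseteq Q$ meet both unions, and take $i\in P_a\setminus I$ and $j\in P_b\cap I$. Applying (6) to $[t,I]+[v,\{i,j\}]$ gives
$$d(I\cup\{i\})=d(I)+d(\{i,j\}).\tag{7}$$
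The same holds with $a$ and $b$ exchanged. If $P_b=\{j\}$, item 2 follows with $\delta_{ij}=d(\{i,j\})$.

Suppose that both unions are nontrivial. Taking $I=Q\setminus\{i\}$ in (7) shows that $d(\{i,j\})$ does not depend on $j\in P_b$. By symmetry it does not depend on $i\in P_a$, so it is a constant $\delta$. Take distinct $i,i'\in P_a$ and distinct $j,j'\in P_b$. Adding agents one at a time gives $d(\{i,i',j,j'\})=3\delta$. Applying (6) to $[t,\{i,j\}]+[v,\{i',j'\}]$ gives $2\delta$ for the same number. Hence $\delta=0$. By (7) and its symmetric version, $d$ vanishes identically, which is item 1. ∎

We can now prove our main result.

**Theorem 3.1.** *Fix $N,K,C,P$ with $|N|\geq3$, $|K|\geq3$ and $A\neq2$, and let $F\subseteq K$. The solutions on $\Omega_F$ that satisfy (PO), (ETPA), (ETPU) and (IOT) are exactly the following.*

1. *If $F\neq\emptyset$, the solutions $\Psi^w$ with $w(K)=C(K)$.*
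2. *If $F=\emptyset$, the solutions*
$$\sigma=\Psi^w+\sum_{j\in N}x_jX^j+\sum_{j\in J}y_jY^j,\tag{8}$$
*where $w\in\mathbb R^K$, $x\in\mathbb R^N$ and $y\in\mathbb R^J$ satisfy*
$$x(P_1)=\dots=x(P_A)\qquad\text{and}\qquad w(K)+x(N)+y(J)=C(K).$$

*Proof.* These solutions have the four properties by Proposition 3.1. Conversely, let $\sigma$ have them, and take $w$ and $\beta$ from Lemma 3.2. The set $\overline\Omega_F$ is closed under the restrictions required in Lemma 2.1.

If $F\ne\emptyset$, everybody is active in every profile of $\overline\Omega_F$, so (d′) is (d). Lemma 2.1 gives $\sigma=\Psi^w$.

Let $F=\emptyset$. The last condition in item 2 follows from (8) and (PO). So it suffices to obtain (8) with equal totals $x(P_a)$. There are four cases.

*Case 1: $A=1$.* Property (d) is void, so $\rho=0$. Take $x=\beta$ and $y=0$.

*Case 2: all unions are singletons.* Then $J=N$, and (a) and (d′) imply (d). Lemma 2.1 applies to $\sigma-\Psi^w-\sum_j\beta_jY^j$. Take $x=0$ and $y=\beta$.

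*Case 3: at least two unions are nontrivial.* Let $P_a$ and $P_c$ be distinct nontrivial unions, and suppose that $\{j\}$ is a union. Let $s=\sum_{i\in P_a}\delta_{ij}$. By Lemma 3.3, $s=\beta_j-\beta(P_a)=\beta_j-\beta(P_c)$.

For $i\in P_a$, the profile $[t,\{i,j\}\cup P_c]$ is in $\overline\Omega_\emptyset$, because $P_a$ has another member. At this profile, Lemma 3.3 and (5) give
$$\delta_{ij}=\rho_{P_a}-\rho_j=\rho_{P_c}-\rho_j=s.$$
Summing over $i$ gives $s=|P_a|s$. Hence $s=0$ and all $\delta_{ij}$ vanish.

Together with item 1 of Lemma 3.3, this shows that $\beta$ has the same total on every union. Then $\rho$ satisfies (d), by Lemma 3.3 and, for two singletons, by (5). So $\rho=0$, and we take $x=\beta$.

*Case 4: $A\geq3$ and $P_a$ is the only nontrivial union.* Let $j,j'\notin P_a$ be distinct, and let $i\in P_a$. At the profile $[t,\{i,j,j'\}]\in\overline\Omega_\emptyset$, Lemma 3.3 and (5) give
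$$\delta_{ij}-\delta_{ij'}=\rho_{j'}-\rho_j=\beta_j-\beta_{j'}.$$
Summing over $i$ gives $\beta_j-\beta_{j'}=|P_a|(\beta_j-\beta_{j'})$. So $\beta_j=\beta_{j'}$, and $\delta_i:=\delta_{ij}$ does not depend on $j$.

Here $J=P_a$. By Proposition 3.1, Lemma 3.3 and (5), the map
$$\rho-\sum_{i\in P_a}\delta_i(X^i-Y^i)$$
satisfies (a)–(d), so it vanishes. Take $x_i=\beta_i+\delta_i$ and $y_i=-\delta_i$ for $i\in P_a$, and $x_j=\beta_j$ for $j\notin P_a$. By Lemma 3.3, $x(P_a)=\beta_j$ for every $j\notin P_a$, as required. ∎

Next, we show that none of the assumptions in (1) can be dropped. Each example has the four properties but is not of the stated form.

- **Two agents.** Let $N=\{1,2\}$, $P=\{N\}$, $|K|\ge3$ and $|F|=1$. All properties except (PO) are void on $\Omega_F$. So the payment of agent 1 is arbitrary at each of the $2^{|K|-1}$ profiles, while item 1 has only $|K|-1$ free parameters.

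- **Two sections.** Let $K=\{s,t\}$, $P=\{N\}$, $\{1,2,3\}\subseteq N$ and $F=\emptyset$. Put $h(\{1\})=1$ and $h(B)=0$ for all other $B$. Agents with route $\{s\}$ pay $h(N_s)/|N_s|$, and agents with route $\{t\}$ pay $(C(K)-h(N\setminus N_t))/|N_t|$. Agents with route $K$, if any, share the remainder equally. When nobody has route $K$, formula (8) charges the users of $s$ a total of $w_s+x(N_s)+y(N_s)$. This would force $h(\{1\})-h(\{2\})=h(\{1,3\})-h(\{2,3\})$, which is false.

- **Two unions.** Let $A=2$, $|N|\geq3$, $F=\{u\}$, and let $s,t$ be two other sections. If both unions use a section $r$, let $g^r$ charge $1/|N^1_r|$ to each agent of $N^1_r$ and $-1/|N^2_r|$ to each agent of $N^2_r$. All other charges are zero. Then $\Psi+g^s-g^t$ has the four properties, since (ETPU) applies only when both unions use all sections. Take $i\in P_1$ and $j\in P_2$, and vary only $N_s$. Under any $\Psi^w$, the payment of $P_1$ for $N_s=\{i,j\}$ is the mean of its payments for $N_s=\{i\}$ and $N_s=\{j\}$. Here it exceeds that mean by $1$.

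### 3.3. Characterization of the Owen value

The four properties involve $C$ only through $C(K)$, so some link to the section costs is needed. A set of agents is *isolated* if its members have a common route and no other agent uses any section of it.

**Definition 3.3.** We consider the following properties.

- **Isolated agent property** (IAP): an isolated agent pays the cost of her route.
- **Isolated pair property** (IPP): each member of an isolated pair pays half the cost of their route.

Every selection from the core of the cost game satisfies (IAP). We call $P$ *exceptional* if $A\ge3$ and exactly one union is nontrivial.

**Theorem 3.2.** *Fix $N,K,C,P$ with $|N|\geq3$, $|K|\geq3$ and $A\neq2$.*

1. *The Owen value is the only solution on $\Omega_\emptyset$ that satisfies (PO), (ETPA), (ETPU), (IOT) and (IPP).*
2. *(IPP) can be replaced by (IAP) if and only if $P$ is not exceptional. If $P$ is exceptional, with nontrivial union $P_a$, the solutions obtained with (IAP) are exactly*
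$$\Psi+\sum_{i\in P_a}x_i(X^i-Y^i)\qquad\text{with }x(P_a)=0.\tag{9}$$

*Proof.* The Owen value has all these properties. Conversely, let $\sigma$ be given by (8). Put $y_j=0$ for $j\notin J$, and let $z=x+y$. Both $X_i^j$ and $Y_i^j$ vanish unless the routes of $i$ and $j$ meet. By Proposition 3.1, an isolated set $B$ with route $R$ therefore pays
$$\sigma_B=w(R)+z(B).\tag{10}$$
Every $B$ with one or two members and every nonempty $R\subsetneq K$ occur in this way in $\Omega_\emptyset$: give the other agents the route $K\setminus R$.

Thus $w(R)+z(B)=C(R)$ for all singletons $B$ under (IAP), and for all pairs $B$ under (IPP). Comparing $R=\{s,t\}$ with $R=\{s\}$ gives $w=C$. Since $|N|\ge3$, we get $z=0$ in both cases. Hence $x$ vanishes outside $J$, and
$$\sigma-\Psi=\sum_{j\in J}x_j(X^j-Y^j).$$

This sum is zero if $J=\emptyset$. It is also zero if $A=1$, since then $X^j=Y^j$. If all unions are singletons, it is zero because $x$ is constant and
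$$\sum_{j\in N}Y_i^j=\sum_{\emptyset\ne S\subseteq T(i)}(-1)^{|S|+1}=1=\sum_{j\in N}X^j_i.$$

If $P$ is exceptional, $x$ vanishes on the singletons, so $x(P_a)=0$ and $\sigma$ has the form (9). Every solution (9) has the first four properties by Theorem 3.1, and satisfies (IAP) by (10). If $i\in P_a$ and $j\notin P_a$ form an isolated pair with route $\{t\}$, then (9) charges $C(t)/2-x_i/2$ to agent $j$. So for $x\ne0$ the solution differs from $\Psi$ and violates (IPP). ∎

The five properties in item 1 are logically independent if $A\ge3$ and some union is nontrivial. Say $1,2\in P_1$ and $3\in P_2$. Fix distinct sections $s,t$, with unit vectors $e_s,e_t\in\mathbb R^K$. Let $\chi$ be $1$ if $|N_t|\ge3$ and $0$ otherwise. Each solution below violates only the property named.

- (PO): take $\Psi+\chi\Psi^{e_t}$.
- (ETPA): modify $\Psi$ by moving one unit of payment from agent 2 to agent 1 whenever both use $t$ and $\chi=1$.
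- (ETPU): add $\chi\cdot(1/|N_t|-\Psi_i^{e_t})$ to $\Psi_i$ for each $i\in N_t$. A violation occurs when $N_t=\{1,2,3\}$, $N_s=P_1\cup P_2$, and all other sections are used by $N\setminus N_s$.
- (IOT): take $\Psi$ at profiles with an isolated pair, and $\Psi+\Psi^{e_s}-\Psi^{e_t}$ elsewhere.
- (IPP): take $\Psi+\Psi^{e_s}-\Psi^{e_t}$.

**Example 3.1.** Let $P=\{\{1,2\},\{3\},\{4\}\}$ and $K=\{r,s,t\}$, with each section costing $6$. Let the four routes be $\{r,s\}$, $\{t\}$, $K$ and $\{s\}$. For $x_1=-x_2=\theta$, solution (9) gives
$$\left(5+\tfrac{2\theta}3,\ 3-\tfrac\theta2,\ 8+\tfrac\theta6,\ 2-\tfrac\theta3\right).$$
The unions $\{1,2\}$ and $\{3\}$ use the same sections, and both pay $8+\theta/6$. The Owen value corresponds to $\theta=0$. △

**Corollary 3.1.** *Theorem 2.1 follows from Theorem 3.2.*

*Proof.* The Owen value has the four properties by its formula. Let $\sigma$ have them on $\mathcal{HE}^*$. Then (IOT) is a special case of (IIOC). Restricting a problem to the route of an isolated pair, and using (PO) and equal treatment, gives (IPP).

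Given any problem, add two agents, each forming a new union and using only a new section of her own. By (IIOC), the original agents pay the same as before, under both $\sigma$ and $\Psi$. The enlarged problem satisfies (1) and has no section used by everybody, so Theorem 3.2 applies. ∎

### 3.4. Variable users and restricted routes

We now fix $K$, $C$ and a family $\mathcal R$ of nonempty routes that cover $K$. We no longer assume (1). The agents form any finite subset of an infinite population, and they may be partitioned in any way.

Let $\mathcal{HE}(\mathcal R)$ be the class of problems with sections $K$, costs $C$ and all routes in $\mathcal R$. Let $\mathcal{HE}^{\subseteq}(\mathcal R)$ be the larger class in which the set of sections may be any nonempty subset of $K$, with the same costs.

We call $\mathcal R$ *closed* if it contains every nonempty intersection of two of its members. We call it *separating* if, for any two sections, some route contains exactly one of them. A solution satisfies **individual rationality** (IR) if $\sigma_i\le C(T(i))$ for every agent.

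**Theorem 3.3.**

1. *(PO), (ETPA), (ETPU) and (IIOC) characterize the Owen value on $\mathcal{HE}^{\subseteq}(\mathcal R)$ if and only if $\mathcal R$ is closed.*
2. *Let all costs be positive and let $\mathcal R$ be separating. These four properties and (IR) characterize the Owen value on $\mathcal{HE}(\mathcal R)$ if and only if $\mathcal R$ is closed and contains $\{t\}$ for every $t\in K$. In that case, the four properties alone characterize the family of all $\Psi^w$ with $w(K)=C(K)$.*

*Proof.* The solutions named have the stated properties by their formulas.

*Sufficiency.* Let $\mathcal R$ be closed. For fixed $N$ and $P$, the profiles with routes in $\mathcal R\cup\{\emptyset\}$ form a set $\mathcal D$ as in Lemma 2.1. Each of them with an active agent defines a problem in $\mathcal{HE}^\subseteq(\mathcal R)$, once inactive agents and unused sections are deleted. Applying the lemma to $\sigma-\Psi$ gives uniqueness in item 1.

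Suppose that $\mathcal R$ also contains all one-section routes, and let $\sigma$ have the four properties on $\mathcal{HE}(\mathcal R)$. Complete a problem with sections $S\subseteq K$ by adding, for each $t\notin S$, a new agent with route $\{t\}$ who forms her own union. By (IIOC), the payments of the original agents do not depend on which new agents are chosen. This extends $\sigma$ to $\mathcal{HE}^\subseteq(\mathcal R)$, preserving (ETPA), (ETPU) and (IIOC).

Two problems with sections $S$ can be completed by the same new agents, who pay the same in both. By (PO), the total paid by the original agents therefore depends only on $S$. Call it $w_t$ when $S=\{t\}$. A problem with one agent on each section of $S$ shows that the total is $w(S)$ in general, and so $w(K)=C(K)$. Lemma 2.1 now gives $\sigma=\Psi^w$. Under (IR), an isolated agent with route $\{t\}$ gives $w_t\le C(t)$. Since the totals agree, $w=C$.

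*Necessity.* We construct a bounded nonzero map $Z$ that satisfies (ETPA), (ETPU), (IIOC) and $Z_N=0$, and that vanishes for isolated agents. Then $\Psi+\varepsilon Z$ has the four properties. An agent who is not isolated shares some section $t$, so $\Psi_i\le C(T(i))-C(t)/2$. Hence, for positive costs, $\Psi+\varepsilon Z$ also satisfies (IR) when $\varepsilon>0$ is small.

First, suppose that $R,R'\in\mathcal R$ and that $G=R\cap R'$ is nonempty and not in $\mathcal R$. Fix an agent $j$ of the population. If $j$ is present and $j\in P_a$, put
$$Z_i=\sum_{G\subseteq S\subseteq T(i)\cap T(j)}\frac{(-1)^{|S\setminus G|}}{|N_S^a|}\qquad(i\in P_a).$$
In all other cases put $Z_i=0$. Then (ETPA) and (IIOC) hold, and $|Z_i|\le2^{|K|}$. Since $T(j)\ne G$,
$$Z_{P_a}=\sum_{G\subseteq S\subseteq T(j)}(-1)^{|S\setminus G|}=0,$$
so all union totals vanish. For an isolated $i\ne j$ we have $Z_i=0$ by definition, and for an isolated $j$ we have $Z_j=Z_{P_a}=0$. Finally, $Z_i=1/2$ if $P_a=\{i,j\}$ and these agents have routes $R$ and $R'$. Agents in other unions can cover $K$, so $Z\ne0$ on both classes.

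Second, suppose that $\mathcal R$ is closed and separating, but $\{t\}\notin\mathcal R$. The intersection of all routes containing $t$ is a route, so it contains some $u\neq t$. Thus every user of $t$ also uses $u$. On $\mathcal{HE}(\mathcal R)$, put
$$Z=\Psi^{e_t}-\Psi^{e_u}\ \text{ if }|N_u|\ge2,\qquad Z=0\ \text{ otherwise}.\tag{11}$$
Then $Z_N=0$, $|Z_i|\le1$, and both equal treatment properties hold. Also, $Z_i=0$ unless $i$ uses $u$, in which case $N_u$ is part of her view. This gives (IIOC) and shows that $Z$ vanishes for isolated agents. Since $\mathcal R$ is separating, some route contains $u$ but not $t$. An agent with that route shares $u$ with a user of $t$, and so has $Z_i<0$. ∎

The intervals of a line and the paths of a tree satisfy the conditions of item 2. For such networks with positive costs and variable users, the Owen value is therefore characterized without changing the road.

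## 4. An application to the Spanish AP-9 highway

Gómez-Rodríguez et al. (2024) divide each segment of the AP-9 into three levels. Light vehicles use level 0, heavy 1 vehicles use levels 0 and 1, and heavy 2 vehicles use all three. If every run of consecutive segments may be driven, the resulting family of routes is closed and separating. However, no route consists of a single upper-level section. By Theorem 3.3, the four properties characterize the Owen value if sections may be deleted. On the fixed highway they do not, even together with (IR).

The difference can be large. In their data, the segment A Coruña–Macenda carries 22,661 light vehicles and 1,032 vehicles of each heavy class per day. Its three levels cost 46,977.50, 2,889.60 and 774.00. Let $u$ and $t$ in (11) be levels 0 and 1 of this segment. We have $Z_i\le1$, and $Z_i>0$ only for agents who share $u$. So $\Psi+\varepsilon Z$ satisfies all five properties whenever $0\le\varepsilon\le C(u)/2$. Table 1 gives the resulting tolls when all unions are singletons.

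| Solution | Light | Heavy 1 | Heavy 2 |
|---|---|---|---|
| $\Psi$ | 1.90 | 3.30 | 4.05 |
| $\Psi+\varepsilon Z$, $\varepsilon=2{,}472.50$ | 1.80 | 4.40 | 5.15 |

*Table 1. Tolls on A Coruña–Macenda under two solutions with the same five properties, rounded to two decimals.*

The partition studied in that paper, with one union of heavy 2 vehicles and all other users as singletons, is exceptional. So if the set of users is fixed as well, the solutions (9) are also available.

## 5. Conclusions

We have determined all solutions that satisfy Pareto optimality, the two equal treatment properties and independence of outside traffic when only routes vary, under assumption (1). The Owen formula is forced up to shadow costs and explicit personal fees. Where no section is used by everybody, fixing the payments of isolated pairs removes this freedom, and the characterization of Gómez-Rodríguez et al. (2024) follows. For variable users, Theorem 3.3 gives the exact conditions on the routes.

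For exactly two unions we have shown that further solutions exist, but we have not classified them. We have also not treated the coalitional Tijs and Shapley–Tijs values. Their known characterizations use properties that prolong the highway, so versions for a fixed highway would need different properties.

## References

Abe, T., Nakada, S. (2023). The in-group egalitarian Owen values. *Games and Economic Behavior* 142, 1–16.

Casajus, A., Huettner, F. (2014). Weakly monotonic solutions for cooperative games. *Journal of Economic Theory* 154, 162–172.

Dong, B., Guo, G., Wang, Y. (2012). Highway toll pricing. *European Journal of Operational Research* 220, 744–751.

Gómez-Rodríguez, M., Davila-Pena, L., Casas-Méndez, B. (2024). Cost allocation problems on highways with grouped users. *European Journal of Operational Research* 316, 667–679. arXiv:2304.10002.

Khmelnitskaya, A. B., Yanovskaya, E. B. (2007). Owen coalitional value without additivity axiom. *Mathematical Methods of Operations Research* 66, 255–261.

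Kuipers, J., Mosquera, M. A., Zarzuelo, J. M. (2013). Sharing costs in highways: A game theoretic approach. *European Journal of Operational Research* 228, 158–168.

Littlechild, S. C., Owen, G. (1973). A simple expression for the Shapley value in a special case. *Management Science* 20, 370–372.

Neyman, A. (1989). Uniqueness of the Shapley value. *Games and Economic Behavior* 1, 116–118.

Owen, G. (1977). Values of games with a priori unions. In R. Henn and O. Moeschlin (eds.), *Mathematical Economics and Game Theory*, Springer, 76–88.

Shan, E., Chu, Y. (2026). Weighted proportional toll sharing on general highway networks. arXiv:2611.22892.

Soto-Rodríguez, P., Casas-Méndez, B., Saavedra-Nieves, A. (2025). Highway toll allocation problem revisited: new methods and characterizations. arXiv:2506.22475.

Sudhölter, P., Zarzuelo, J. M. (2017). Characterizations of highway toll pricing methods. *European Journal of Operational Research* 260, 161–170.

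Vázquez-Brage, M., van den Nouweland, A., García-Jurado, I. (1997). Owen's coalitional value and aircraft landing fees. *Mathematical Social Sciences* 34, 273–286.

Wu, H., van den Brink, R., Estévez-Fernández, A. (2024). Highway toll allocation. *Transportation Research Part B* 180, 102889.

Young, H. P. (1985). Monotonic solutions of cooperative games. *International Journal of Game Theory* 14, 65–72.
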